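# The Price of Sample Maximization in Energy-Aware Federated Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*— Edge devices have little energy, so a federated learning scheduler must decide how much data each round uses. The matching algorithm of Li et al. for device-to-device (D2D) assisted learning uses as many samples as the energy budgets allow. It is called near-optimal because it minimizes an upper bound on the final loss. In this article, we determine its approximation ratio for the expected final excess loss itself. We assume β-strongly convex and μ-smooth losses, i.i.d. samples of constant gradient variance, one local step per round, a learning rate η with a = ημ fixed in (0,1), constant budgets, and a long horizon. We first prove a lower bound on the loss of every schedule. We then construct a one-dimensional instance that attains it. Together these show that, as κ = μ/β grows, the worst-case ratio is (1+o(1))c(a)κ/ln κ, where c(a) = (2/a)ln(1/(1−a)). No scheduler that fixes its sample counts in advance without seeing the loss function has an asymptotically smaller ratio, even with randomization. We finally show that the order κ/ln κ persists under Gaussian gradient noise in two dimensions, and that the ratio is unbounded for every κ ≥ 2 if budgets vary over time.**

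***Index Terms*—Energy-aware federated learning, D2D-assisted learning, batch-size scheduling, approximation ratio, lower bounds.**

## I. Introduction

Federated learning lets battery-powered devices train a common model without releasing their data. Each device divides its energy between computing gradients and transmitting its model, and the edge server accepts only a few uploads per round. These limits cap the number of data points that a round can use.

Li et al. [1] raised this cap by letting a device relay the model of one neighbor. Their objective is the expected loss after the last round. For i.i.d. data and one local step, their Algorithm 1 finds the largest feasible number of samples in each round by a weighted matching. We call this rule *sample maximization*. Their Theorem 2 calls the solution near-optimal because it minimizes the convergence bound of their Theorem 1. That argument does not compare the losses of two schedules on the same instance, which leaves three questions.

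First, how small can the final loss of a feasible schedule be? Second, fewer samples mean noisier gradients, so can discarding samples help substantially on a strongly convex loss? Finally, a scheduler at the server knows the network but usually not the shape of the loss. Can such a scheduler have a better guarantee than sample maximization?

The novelty of this paper is an instance-by-instance comparison that answers these questions with a sharp leading constant. Our contributions hold for smooth, strongly convex losses with condition number κ, i.i.d. samples of constant gradient variance, and one local step per round. The first three concern constant budgets and long horizons.

- We prove a lower bound on the final loss of every schedule, including adaptive schedules that know the loss function. Sample maximization is within a factor $(1+o(1))c(a)\kappa/\ln\kappa$ of this bound (Theorem 1).
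- We attain this factor with a one-parameter model, a three-point data distribution, and a large per-round sample budget. Every randomized scheduler that is oblivious to the loss also loses this factor, on one of three such instances (Theorem 2).
- We give a two-parameter instance with Gaussian gradient noise on which discarding samples in a *single round* divides the final excess loss by $\Omega(\kappa/\ln\kappa)$ (Theorem 3).
- We show that no finite ratio holds for $\kappa\ge2$ when budgets may vary between rounds (Theorem 4).

Section II discusses earlier work, and Section III defines the problem. Section IV proves the lower bound, and Section V shows that it is tight. Section VI treats Gaussian noise and varying budgets. Section VII concludes.

## II. Related Work

Resource allocation for federated learning is commonly guided by convergence bounds. Wang et al. [2] chose the aggregation frequency in this way, Li et al. [1] chose the D2D pairs, and the studies [3], [4] chose batch sizes. Grimmer and Shen [5] developed an exact worst-case theory of stochastic gradient descent (SGD) for smooth convex losses. Even an exact worst-case bound, however, need not rank two schedules correctly on a given instance.

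The closest results on a fixed instance favor large batches. Bordelon and Pehlevan [6, Appendix D] showed, for least squares with Gaussian features, that a larger batch cannot increase the expected loss after a fixed number of steps. Qian and Klabjan [7] proved a similar monotonicity for the gradient variance in linear regression. Vyas et al. [8] found experimentally that small batches bring no benefit per step when samples are fresh. In the other direction, Amir et al. [9] and Sekhari et al. [10] proved that full-batch methods can generalize worse than SGD on convex problems. Their full-batch methods reuse one fixed sample, whereas all samples here are fresh.

Several of our tools are known. Friedlander and Schmidt [11] used geometrically growing batches to save samples, and our schedule in Section V contains such a phase. Lemma 1 is a standard steady-state estimate, based on the Markov chain view of SGD [12] and backward iteration [13]. Lemma 4 uses Lindley's queueing recursion [14] and the idea of Kingman's heavy-traffic limit [15].

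We know of no earlier work that determines how much a batch-size schedule can gain over the largest batch at a fixed learning rate, or that bounds the corresponding ratio for all oblivious schedulers.

## III. Preliminaries

This section describes the network, the learning process, and the ratio that we study.

### A. System Model

We use the network of [1]. In each of $T$ rounds, a participating device samples some data, takes one gradient step, and sends its model to the server, either directly or through one partner. At most $K$ devices upload, and every device respects its energy budget.

Except in Section VI-B, the budgets are the same in all rounds. Let $N$ be the largest feasible total number of samples in a round, which Algorithm 1 of [1] computes. Lowering a sample count never violates a budget, and a relay with no samples just forwards. The feasible totals are therefore $1,\dots,N$. An empty round is excluded, since the aggregation rule of [1] divides by the total. A network with one device already realizes every value of $N$.

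### B. Federated Learning with One Local Step

The server weights the local models by their sample counts. A round with $n_t$ samples thus performs the update

$$w_t=w_{t-1}-\frac{\eta}{n_t}\sum_{i=1}^{n_t}\nabla l(w_{t-1},z_{t,i}),\tag{1}$$

starting from a given $w_0\in\mathbb R^d$. Let $L(w)=\mathbb E\,l(w,z)$, with minimizer $w^*$. We write $|\cdot|$ for the Euclidean norm, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $x_+=\max\{x,0\}$.

*Assumption 1:*

1. The samples $z_{t,i}$ are independent draws from one distribution.
2. Each $l(\cdot,z)$ is β-strongly convex and μ-smooth, and $\kappa=\mu/\beta>1$.
3. $\mathbb E|\nabla l(w,z)-\nabla L(w)|^2=\Delta^2>0$ for all $w$.
4. $a=\eta\mu$ lies in $(0,1)$.

The analysis in [1, Lemma 4] likewise uses curvature at least β and variance $\Delta^2/n_t$. We impose the curvature bounds on each sample loss, rather than only on $L$, solely to obtain the limit in Lemma 1. The further condition $\eta<\beta$ of [1] can always be met by multiplying $l$ and dividing η by a large constant.

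### C. Problem Definition

A *schedule* chooses $n_t\in\{1,\dots,N\}$ before the samples of round $t$ are drawn. It may use the loss function, the history, and randomness. Its cost is the excess loss $\mathbb E L(w_T)-L(w^*)$. Let $\mathrm{OPT}_T$ be the infimum of the cost over all schedules, and let $\mathrm{ALG}_T$ be the cost of $n_t\equiv N$. The *price of sample maximization* is

$$\Phi(\kappa,a)=\sup\ \limsup_{T\to\infty}\frac{\mathrm{ALG}_T}{\mathrm{OPT}_T},$$

where the supremum is over all instances that satisfy Assumption 1 with the given κ and $a$.

An *oblivious scheduler* draws $(n_1,\dots,n_T)$ before training. It may know the network, $T,\eta,\beta,\mu,\Delta,w_0$, and the data distribution, but not the function $l$. Its running time is unrestricted. Sample maximization is oblivious.

### D. Normalization

We replace $l$ by $\eta l$, translate $w$, and subtract a constant. This gives $\eta=1$, $\mu=a$, $w^*=0$, and $L(0)=0$. The further substitution $l(w,z)\mapsto\gamma^2l(w/\gamma,z)$ preserves the curvature and lets us take $\Delta^2=N$. None of these steps changes a ratio of costs. One unit of loss now equals $\eta\Delta^2/N$ original units.

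Put

$$q=1-\mu,\qquad \rho=1-\beta,\qquad \lambda=\ln\kappa,\qquad m^*=\frac{\lambda}{2\ln(1/q)},$$

so that $1/(\beta m^*)=c(a)\kappa/\ln\kappa$. Unless stated otherwise, asymptotic notation refers to $\kappa\to\infty$, with constants that depend only on $a$.

With $G(w)=w-\nabla L(w)$, update (1) becomes

$$w_t=G(w_{t-1})+\xi_t.\tag{2}$$

Given the past and $n_t$, the noise $\xi_t$ has mean zero and second moment $N/n_t\ge1$. We use the standard inequalities [16]

$$\frac\beta2|w|^2\le L(w)\le\frac\mu2|w|^2,\qquad \frac{|\nabla L(w)|^2}{2\mu}\le L(w)\le\langle\nabla L(w),w\rangle-\frac{|\nabla L(w)|^2}{2\mu}.\tag{3}$$

In particular, $\sqrt L$ is $\sqrt{\mu/2}$-Lipschitz, and hence 1-Lipschitz. The map $G$ is ρ-Lipschitz, and so is the update (1) for any fixed batch.

## IV. A Lower Bound on the Loss of Every Schedule

In this section, we bound $\mathrm{ALG}_T$ from above and $\mathrm{OPT}_T$ from below.

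### A. Overview

The expected loss cannot shrink by more than a constant factor in one round. A very small final loss therefore forces small gradients during the last $m^*$ or so rounds. Small gradients cannot remove the noise of those rounds, and strong convexity charges for the noise that remains.

### B. Analysis

*Lemma 1:* The limit of $\mathrm{ALG}_T$ as $T\to\infty$ exists and is at most $1/2$.

*Proof:* Let $F_1,F_2,\dots$ be the i.i.d. update maps (1) with $n_t=N$. Then $w_T$ has the law of $\hat w_T=F_1\circ\dots\circ F_T(w_0)$, and

$$\|\hat w_{T+1}-\hat w_T\|_2\le\rho^T\|F_1(w_0)-w_0\|_2.$$

So $\hat w_T$ converges in mean square. Since $\sqrt L$ is Lipschitz, both $\mathbb E|w_T|^2$ and $\mathbb EL(w_T)$ converge. By (2), (3), and $\mu<1$,

$$\mathbb E|w_{T+1}|^2-\mathbb E|w_T|^2=1-\mathbb E\big[2\langle\nabla L(w_T),w_T\rangle-|\nabla L(w_T)|^2\big]\le1-2\,\mathbb EL(w_T).$$

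The left side tends to zero. ∎

*Lemma 2:* For every schedule and every integer $1\le m\le T$,

$$\mathbb EL(w_T)\ge\frac{\beta m}{2\big(1+\kappa^{-1/2}(q^{1-m}-1)\big)^2}.$$

*Proof:* Write $f_t=\mathbb EL(w_t)$. By (3),

$$\sqrt{L(G(w))}\ge\sqrt{L(w)}-\sqrt{\mu/2}\,|\nabla L(w)|\ge q\sqrt{L(w)}.$$

Jensen's inequality then gives $f_t\ge\mathbb EL(G(w_{t-1}))\ge q^2f_{t-1}$. Hence $\|\nabla L(w_{T-k})\|_2\le q^{-k}\sqrt{2\mu f_T}$.

Summing (2) over the last $m$ rounds yields

$$w_T+\sum_{k=1}^{m-1}\nabla L(w_{T-k})=G(w_{T-m})+\sum_{k=0}^{m-1}\xi_{T-k}.$$

The terms on the right are orthogonal in mean square, so the right side has norm at least $\sqrt m$. Since $\sum_{k=1}^{m-1}q^{-k}=(q^{1-m}-1)/\mu$, the left side has norm at most

$$\sqrt{2f_T/\beta}+\sqrt{2\mu f_T}\;\frac{q^{1-m}-1}{\mu}=\sqrt{2f_T/\beta}\,\big(1+\kappa^{-1/2}(q^{1-m}-1)\big).$$

Comparing the two bounds proves the lemma. ∎

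*Theorem 1:* Under Assumption 1 and constant budgets, $\Phi(\kappa,a)\le4c(a)\kappa/\ln\kappa$ for every $\kappa>1$. For fixed $a$ and $\kappa\to\infty$,

$$\Phi(\kappa,a)\le(1+o(1))\,c(a)\frac{\kappa}{\ln\kappa}.$$

*Proof:* Take $m=\lfloor m^*\rfloor+1$. Then $q^{1-m}\le\sqrt\kappa$, and Lemma 2 gives $\mathrm{OPT}_T\ge\beta m^*/8$ for $T\ge m$.

Next take $m=\lfloor\ln(\sqrt\kappa/\lambda)/\ln(1/q)\rfloor+1$. Then $q^{1-m}\le\sqrt\kappa/\lambda$ and $m=(1-o(1))m^*$, so $\mathrm{OPT}_T\ge(1-o(1))\beta m^*/2$ for $T\ge m$. Both claims follow from Lemma 1. ∎

## V. Matching Instances for All Oblivious Schedulers

We now show that Theorem 1 is tight, including its leading constant.

### A. Overview

The data consist of zeros and rare outliers, and the loss is flat up to a distance $R$ and steep beyond it. In a full batch, an outlier moves the model only slightly. These small moves accumulate in the flat region.

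A small batch contains an outlier less often, but the outlier then throws the model far beyond $R$. The steep part of the loss quickly removes most of that displacement. Small batches thus make the loss clip the outliers. A good schedule uses small batches until about $m^*$ rounds remain, and full batches afterwards. An oblivious scheduler cannot imitate it, because it does not know $R$.

### B. Construction

Let κ be large and $d=1$. Set

$$\sigma=\beta^{-1/2},\qquad s=\lambda/\sigma,\qquad J=\lceil\sigma/\lambda^2\rceil,\qquad p=\frac1{NJ^2}.$$

A sample $z$ equals $NJ$ or $-NJ$ with probability $p/2$ each, and is zero otherwise. Its variance is $N$. A direct expansion shows that the mean ξ of $n$ samples satisfies

$$\mathbb E\xi^4\le J^2(N/n)^3+3(N/n)^2.\tag{4}$$

For $R\in[\lambda^3\sigma,\infty]$, let $L_R$ be the even function with $L_R(0)=0$ and

$$L_R'(x)=\beta x+\min\{(\mu-\beta)(x-2J)_+,\,s\}+(\mu-\beta)(x-R)_+\qquad(x\ge0).$$

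The middle term is constant beyond $b=2J+s/(\mu-\beta)$, and $b<R$. So $L_R'$ is piecewise linear with slopes β and μ. The sample loss $l(w,z)=L_R(w)-zw$ therefore satisfies Assumption 1, and $\xi_t$ is the mean of the samples of round $t$.

The definition gives $sb=o(1)$ and

$$L_R(x)=\tfrac\beta2x^2\ \text{ for }|x|\le2J,\qquad L_R(x)\ge s(|x|-b),\qquad L_R(R)\le\beta R^2\ \text{ for }R<\infty.\tag{5}$$

The map $G$ is odd and increasing. It satisfies

$$G(x)\ge\rho x-s\quad(0\le x\le R),\qquad G(x)\le\Gamma(x):=\rho x-(\mu-\beta)(x-R)_+\quad(x\ge0).\tag{6}$$

Our three instances use $R_1=\lambda^3\sigma$, $R_2=\kappa^7$, and $R_3=\infty$.

For $R\in\{R_1,R_2\}$, put $\theta=(J/R)^2$ and $m=\lceil\ln(R\sigma/J)/\ln(1/q)\rceil$. Then $q^{2m}\le\theta\beta$ and $m=\Theta(\lambda)$. For $R=R_1$, moreover, $m=(1+o(1))m^*$. The *ramp schedule* uses $\nu_k$ samples in round $T-k$, where

$$\nu_k=N\quad(0\le k<m),\qquad \nu_k=\lceil N\theta q^{k-m}\rceil\quad(m\le k<T).$$

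It draws $O(N\ln\kappa+T)$ samples in total, whereas sample maximization draws $NT$.

### C. Analysis

*Lemma 3:* Let $R\in\{R_1,R_2\}$. If $N$ is large enough in terms of κ and $a$, then for all sufficiently large $T$ the ramp schedule costs at most $(1+o(1))\beta m/2$.

*Proof:* Let $B_k$ be the number of nonzero samples in round $T-k$. The $B_k$ are independent binomial variables with means $p\nu_k$. The function Γ is increasing and concave with $\Gamma(0)=0$, so it is subadditive. By (6) and induction,

$$|w_T|\le\rho^T|w_0|+\sum_{k<T}B_k\,\Gamma^k(NJ/\nu_k),$$

where $\Gamma^k$ is the $k$th iterate. We have $\Gamma(y)\le\rho y$ and $\Gamma(R+y)\le R+qy$ for $y\ge0$. Hence $\Gamma^k(y)\le y$ and $\Gamma^k(y)\le\min\{R,\rho^ky\}+q^ky$.

Let $k_0$ be the least $k\ge m$ with $N\theta q^{k-m}<1$, and take $T>k_0$. Then

$$|w_T|\le JU+RU'+Z+Z'+\rho^T|w_0|,\tag{7}$$

where

$$U=\sum_{k<m}B_k,\quad U'=\sum_{m\le k<k_0}B_k,\quad Z=\sum_{k\ge m}B_k\frac{q^kNJ}{\nu_k},\quad Z'=\sum_{k\ge k_0}B_k\min\{R,\rho^kNJ\}.$$

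We first show that the last three terms of (7) have norm $O(\sqrt\beta)$. For coefficients $c_k\ge0$,

$$\mathbb E\Big(\sum_k B_kc_k\Big)^2\le\sum_k p\nu_kc_k^2+\Big(\sum_k p\nu_kc_k\Big)^2.\tag{8}$$

Since $\nu_k\ge N\theta q^{k-m}$, this gives

$$\mathbb EZ^2\le\frac{q^{2m}}{\mu\theta}+\Big(\frac{q^m}{\mu J}\Big)^2=O(\beta).$$

In $Z'$, every $\nu_k$ equals 1. For fixed κ and $N\to\infty$, its coefficients and their squares sum to $O(\ln N)$, uniformly in $T$, while $p=O(1/N)$. So (8) gives $\mathbb EZ'^2\le\beta$ for large $N$. Also $\rho^T|w_0|\le\sqrt\beta$ for large $T$.

We then remove $U'$. The variables $U$ and $U'$ are independent binomials. Their means are $u=m/J^2=o(1)$ and $u'\le2\theta/(\mu J^2)=2/(\mu R^2)$. In particular, $\|JU\|_2^2\le J^2(u+u^2)=(1+o(1))m$. By (5) and the Lipschitz property of $\sqrt{L_R}$,

$$\sqrt{L_R(JU+RU')}\le\sqrt{L_R(JU)}+\mathbf 1_{\{U'\ge1\}}\big(\sqrt\beta R+JU\big)+R(U'-1)_+.$$

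We have $\mathbb E(U'-1)_+^2\le\mathbb E\,U'(U'-1)\le u'^2$. The last two terms therefore have norm at most

$$\sqrt{u'}\,\big(\sqrt\beta R+\|JU\|_2\big)+Ru'=O(\sqrt\beta).$$

It remains to bound $\mathbb EL_R(JU)$. Using (5) for $U\le2$ and (3) for $U\ge3$,

$$L_R(JU)\le\tfrac\beta2J^2U^2+J^2U(U-1)(U-2).$$

The second term has mean at most $J^2u^3=m^3/J^4=o(\beta)$. Substituting these estimates into (7) gives

$$\big\|\sqrt{L_R(w_T)}\big\|_2\le(1+o(1))\sqrt{\beta m/2}+O(\sqrt\beta).$$

The lemma follows because $m\to\infty$. ∎

We next consider an arbitrary fixed sequence $(n_1,\dots,n_T)$. Let $W=\lceil\sigma^2/\lambda\rceil$ and $T\ge W$. The noise variance of the last $W$ rounds is

$$S=\sum_{t=T-W+1}^{T}N/n_t.$$

The sequence has *type 1* if $S\le\lambda\sigma^2$, *type 2* if $\lambda\sigma^2<S\le\kappa^3$, and *type 3* otherwise.

*Lemma 4:* For large κ, a sequence of type 1 costs at least $1/2-o(1)$ on $L_{R_1}$. A sequence of type $i\in\{2,3\}$ costs at least $\beta S/8$ on $L_{R_i}$. These bounds are uniform in $N$, $T$, $w_0$, and the sequence.

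*Proof:* Let $\varepsilon_t$ be the sign of $w_{t-1}$, with sign $+1$ at zero. For $1\le j\le W$ and $t=T-W+j$, put $\chi_j=\varepsilon_t\xi_t$. Each $\xi_t$ is symmetric and independent of the past. So the $\chi_j$ are independent, and $\chi_j$ has the law of $\xi_t$. Define

$$Y_0=0,\qquad Y_j=(\rho Y_{j-1}-s+\chi_j)_+,$$

and let $A$ be the event that $Y_j\le R$ for all $j\le W$.

We have $|w_t|\ge\varepsilon_tw_t=G(|w_{t-1}|)+\chi_j$. The monotonicity of $G$, (6), and induction give

$$|w_T|\ge Y_W\mathbf 1_A.\tag{9}$$

Also $Y_j\le|Y_{j-1}+\chi_j|$. Thus $Y_j^2+\sum_{i>j}\mathbb E\chi_i^2$ is a nonnegative supermartingale with initial value $S$. This and the maximal inequality give

$$\mathbb EY_j^2\le S,\qquad \Pr(A^c)\le S/R^2.\tag{10}$$

*Type 1.* By (5), (9), (10), and the Cauchy–Schwarz inequality,

$$\mathbb EL_{R_1}(w_T)\ge s\,\mathbb EY_W-sS/R_1-sb=s\,\mathbb EY_W-o(1).\tag{11}$$

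The variable $Y_W$ is a convex function of $(\chi_1,\dots,\chi_W)$. Represent each $\chi_j$ as a batch mean, extend each batch to $N$ samples, and condition on the sums of the extended batches. Jensen's inequality gives $\mathbb EY_W\ge\mathbb E\bar Y_W$, where $\bar Y$ obeys the same recursion with i.i.d. means $\bar\chi_j$ of $N$ samples.

Summing $\bar Y_j-\bar Y_{j-1}\ge\bar\chi_j-s-\beta\bar Y_{j-1}$ over final segments yields

$$\bar Y_W\ge M-\beta\sum_{j<W}\bar Y_j,\qquad M=\max_{0\le k\le W}\sum_{j=W-k+1}^{W}(\bar\chi_j-s).$$

By (10) with $S=W$, we have $\mathbb E\bar Y_j\le\sqrt W$. Since $s\beta W^{3/2}=O(\lambda^{-1/2})$, it follows that $s\,\mathbb E\bar Y_W\ge s\,\mathbb EM-o(1)$.

We now use the invariance principle for triangular arrays [17] in the following form. Let $s\to0$. For each $s$, let $X_1,X_2,\dots$ be i.i.d. with mean 0 and variance 1, and suppose that $\mathbb E[X_1^2;\,|X_1|>\epsilon/s]\to0$ for every $\epsilon>0$. Then $v\mapsto s\sum_{j\le v/s^2}X_j$ converges in law, on compact intervals, to a standard Brownian motion $\mathcal B$.

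This applies to the $\bar\chi_j$ in reverse order, however $N$ depends on κ, because (4) gives $s^2\,\mathbb E\bar\chi_j^4\le s^2(J^2+3)\to0$. Moreover $s^2W\to\infty$. Fatou's lemma therefore gives, for every fixed $v_0$,

$$\liminf_{\kappa\to\infty}s\,\mathbb EM\ge\mathbb E\max_{0\le v\le v_0}(\mathcal B_v-v).$$

As $v_0\to\infty$, the right side tends to $1/2$, since $\sup_{v\ge0}(\mathcal B_v-v)$ is exponential with rate 2. With (11), this proves the first claim.

*Types 2 and 3.* Let $\Xi=\sum_j\rho^{W-j}\chi_j$, so that $Y_W\ge\Xi_+-sW$. The variable Ξ is symmetric and $\rho^W=1-o(1)$, so $\mathbb E\,\Xi_+^2=(1/2-o(1))S$. Also $sW\le2\sigma=o(\sqrt S)$. Hence $\mathbb EY_W^2\ge(1/2-o(1))S$.

For type 3, the event $A$ always holds. For type 2, every $Y_j$ is at most $\sum_i|\chi_i|$, and $W,J^2\le\kappa$ for large κ. So (4) gives

$$\mathbb E[Y_W^2;A^c]\le\frac{\mathbb E(\sum_i|\chi_i|)^4}{R_2^2}\le\frac{W^4(J^2S^3+3S^2)}{\kappa^{14}}\le2.$$

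In both cases (9) yields $\mathbb Ew_T^2\ge S/4$, and (3) completes the proof. ∎

*Theorem 2:* Fix $a\in(0,1)$. Let κ be large, let the constant per-round budget $N$ be large enough in terms of κ and $a$, and let $w_0$ be arbitrary. For all sufficiently large $T$, every oblivious scheduler has expected cost at least

$$(1-o(1))\,c(a)\frac{\kappa}{\ln\kappa}\cdot\mathrm{OPT}_T$$

on one of the instances $L_{R_1},L_{R_2},L_{R_3}$. For sample maximization, this holds on $L_{R_1}$. Consequently,

$$\Phi(\kappa,a)=(1+o(1))\,\frac2a\ln\Big(\frac1{1-a}\Big)\frac{\kappa}{\ln\kappa}.$$

*Proof:* The three instances differ only in $l$, so the scheduler draws its sequence from the same distribution on all of them. Let $\pi_i$ be the probability of type $i$.

If $\pi_2\ge\lambda^{-1/2}$, the expected cost on $L_{R_2}$ is at least $\sqrt\lambda/8$ by Lemma 4. Lemma 3 gives $\mathrm{OPT}_T=O(\beta\lambda)$, so the ratio is $\Omega(\kappa/\sqrt\lambda)$.

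If $\pi_3\ge\lambda^{-1/2}$, the expected cost on $L_{R_3}$ is $\Omega(\kappa^2/\sqrt\lambda)$. Lemma 1 gives $\mathrm{OPT}_T\le1$ for large $T$. In both cases the ratio exceeds the claimed bound.

Otherwise $\pi_1=1-o(1)$, and the expected cost on $L_{R_1}$ is at least $1/2-o(1)$. Lemma 3 gives $\mathrm{OPT}_T\le(1+o(1))\beta m^*/2$, so the ratio is at least $(1-o(1))/(\beta m^*)$.

Sample maximization has $S=W$ and so has type 1. The formula for Φ now follows from Theorem 1. ∎

## VI. Impact of the Noise Distribution and the Budgets

In this section, we examine whether the order of the ratio depends on outliers, and whether constant budgets are needed.

### A. Impact of the Noise Distribution

The analysis in [1] treats the gradient noise as approximately normal. We show that exactly Gaussian noise still allows a ratio of order $\kappa/\ln\kappa$.

The model has a flat coordinate $x$ and a steep coordinate $y$. While $|y|$ is large, the loss also pulls $x$ to zero. One noisy round makes $|y|$ large and thereby erases the error accumulated in $x$.

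Let $w=(x,y)$, $w_0=0$, $C=\{(x,y):|x|+|y|\le\kappa\}$, and $Q=\mathrm{diag}(\mu-\beta,\mu/3)$. Define

$$h(w)=\min_{v\in C}\tfrac12(w-v)^{\mathsf T}Q(w-v),\qquad L(w)=\frac\beta2x^2+\frac\mu6y^2+h(w).$$

Let $\Pi(w)=(\Pi_1(w),\Pi_2(w))$ be the minimizing point $v$. The function $h$ is half a squared distance to a convex set in the norm given by $Q$. Hence $\nabla h(w)=Q(w-\Pi(w))$, and both $h$ and $\frac12w^{\mathsf T}Qw-h$ are convex. So $L$ is β-strongly convex and μ-smooth for $\kappa\ge3$.

Take $l(w,z)=L(w)-\langle z,w\rangle$ with $z\sim\mathcal N(0,N\,\mathrm{diag}(1,\beta))$. Here $\Delta^2=(1+\beta)N$, which does not affect ratios.

*Theorem 3:* Fix $a\in(0,1)$. There is a constant $c_0=c_0(a)$ such that the following holds on this instance for large κ, every constant budget $N\ge\kappa^{c_0}$, and all sufficiently large $T$. Sample maximization costs at least $1/4-o(1)$, while a schedule that differs from it in exactly one round costs $O(\ln\kappa/\kappa)$.

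*Proof:* We first consider sample maximization. Let $\tilde w_t$ be the iterates obtained from the same noise when $h$ is removed from $L$. They are centered Gaussian vectors with $\mathbb E|\tilde w_t|^2=O(\kappa)$. Since $\nabla h$ vanishes on $C$ and $|\nabla h(w)|\le|w|$, we have $\|\nabla h(\tilde w_t)\|_2\le e^{-\Omega(\kappa)}$.

As $G$ is ρ-Lipschitz, $\|w_t-\tilde w_t\|_2\le e^{-\Omega(\kappa)}/\beta$ for all $t$. The variance of the first coordinate of $\tilde w_t$ tends to $1/(1-\rho^2)\ge1/(2\beta)$. The first claim now follows from (3).

We then define the better schedule. With $r=1-2\mu/3>q$, the updates are

$$x_t=qx_{t-1}+(\mu-\beta)\Pi_1(w_{t-1})+\xi_{t,1},\qquad y_t=ry_{t-1}+\tfrac\mu3\Pi_2(w_{t-1})+\xi_{t,2}.\tag{12}$$

Each coordinate of $\Pi(w)$ lies between zero and the same coordinate of $w$, and has absolute value at most κ. If $|y|\ge\kappa+3|x|$, then $\Pi_1(w)=0$. Indeed, for the vertex $v=(0,\kappa\,\mathrm{sign}\,y)$, the vector $Q(w-v)$ then lies in the normal cone of $C$ at $v$.

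Set

$$k_1=\Big\lceil\frac{\lambda}{\ln(1/q)}\Big\rceil,\qquad k_2=\Big\lceil\frac{7\lambda}{\ln(r/q)}\Big\rceil,\qquad k_3=\min\{k:(1-\mu/3)^k\le q^{k_2}\}.$$

Then $k_1\le k_2\le k_3=O(\lambda)$. Choose $c_0$ so that $\kappa^{c_0}\ge q^{-2k_2}$. The schedule uses $\lfloor Nq^{2k_2}\rfloor$ samples in round $t_0=T-k_3$, and $N$ samples in all other rounds. Thus $N/n_{t_0}$ lies between $q^{-2k_2}$ and $2q^{-2k_2}$.

By (12), $(|x_t|-\kappa)_+\le q(|x_{t-1}|-\kappa)_++|\xi_{t,1}|$. Therefore

$$\big\|(|x_{t_0+j}|-\kappa)_+\big\|_4=O(1+q^{j-k_2})\qquad(0\le j\le k_3).\tag{13}$$

Consider $t=t_0+j$ with $k_2-k_1\le j\le k_2$. Then $\|x_t\|_4=O(\kappa)$, so $\Pr(|x_t|>\kappa^2)=O(\kappa^{-4})$. By (12), $y_t$ differs by at most $\kappa/2$ from the Gaussian variable $\sum_{i\le t}r^{t-i}\xi_{i,2}$. The standard deviation of this variable is at least $\sqrt\beta\,(r/q)^{k_2}\ge\sqrt\beta\,\kappa^7$. Hence $\Pr(|y_t|<\kappa+3\kappa^2)=O(\kappa^{-4})$.

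It follows that $\Pi_1(w_t)=0$ except with probability $O(\kappa^{-4})$. The noiseless part of the update never increases $|x|$, so the Cauchy–Schwarz inequality gives

$$\mathbb Ex_{t+1}^2\le q^2\,\mathbb Ex_t^2+\|x_t\|_4^2\cdot O(\kappa^{-2})+1=q^2\,\mathbb Ex_t^2+O(1).$$

Applying this $k_1$ times yields $\mathbb Ex_{t_0+k_2}^2=O(1)$. Each later round adds at most 1, so $\mathbb Ex_T^2=O(\lambda)$.

For the second coordinate, $\mathbb Ey_t^2\le(1-\mu/3)^2\,\mathbb Ey_{t-1}^2+\beta N/n_t$. The choice of $k_3$ gives $\mathbb Ey_T^2=O(\beta)$.

Finally, $h(w)\le(|x|-\kappa)_+^2+y^2$. By (13) and Chebyshev's inequality,

$$\mathbb E(|x_T|-\kappa)_+^2=O\big(\Pr(|x_T|>\kappa)^{1/2}\big)=O(\sqrt\lambda/\kappa).$$

Adding the three terms of $L$ gives $\mathbb EL(w_T)=O(\lambda/\kappa)$. ∎

### B. Impact of Varying Budgets

The model of [1] also allows a different budget in each round. Sample maximization then takes the largest feasible count in each round separately.

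*Theorem 4:* Fix $a\in(0,1)$, $\kappa\ge2$, and $D>0$. For every sufficiently large $T$, there is a one-dimensional instance satisfying Assumption 1, with varying budgets, on which sample maximization costs more than $D$ times the optimum.

*Proof:* Let $L$ be even, with $L(0)=0$ and $L'(x)=\beta x+(\mu-\beta)(x-1)_+$ for $x\ge0$. Take $l(w,z)=L(w)-zw$ and $w_0=0$. For a large integer $H$, let $z$ equal $H$ or $-H$ with probability $1/(4H)$ each, and zero otherwise.

Round 1 allows $H$ samples, and every later round allows $H'$ samples. We compare two schedules that both use all $H'$ samples in the later rounds. For fixed $T$ and $H'\to\infty$, their costs converge to the costs obtained with noiseless later rounds. It suffices to compare these limits.

With $H$ samples in round 1, exactly one is nonzero with probability at least $1/4$, and then $|w_1|=1$. So sample maximization costs at least $\beta\rho^{2(T-1)}/8$.

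With one sample, $|w_1|=H$ with probability $1/(2H)$, and $w_1=0$ otherwise. Let $k=\lceil\ln(\kappa H)/\ln(1/q)\rceil$. Since $G(x)\le qx+\mu-\beta$ for $x\ge0$, we have $G^k(H)\le q^kH+1-1/\kappa\le1$. For $T>k$, the cost is therefore at most $\beta\rho^{2(T-1-k)}/(4H)$.

Because $q^k\ge q/(\kappa H)$, the ratio of the two costs is at least

$$\frac{H\rho^{2k}}2\ge\frac{q}{2\kappa}\Big(\frac{\rho^2}{q}\Big)^k.$$

For $\kappa\ge2$ we have $\rho^2>1-2\beta\ge q$. The ratio thus tends to infinity with $H$. ∎

## VII. Conclusion and Future Work

We determined how far the sample-maximizing algorithm of Li et al. can be improved within its own learning procedure. Under Assumption 1, constant budgets, and a long horizon, its worst-case ratio for the final excess loss is $(1+o(1))c(a)\kappa/\ln\kappa$. A schedule designed for the loss function can gain this entire factor, while no oblivious scheduler has an asymptotically better worst-case ratio. The order of the ratio persists under Gaussian noise, and varying budgets make it unbounded for $\kappa\ge2$.

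These are worst-case results, and the hard instances need many samples per round. It remains open how the ratio depends on a small $N$, what its leading constant is under Gaussian noise, and how much a scheduler can gain by observing the iterates without knowing the loss.

## References

[1] Y. Li, W. Liang, J. Li, X. Cheng, D. Yu, A. Y. Zomaya, and S. Guo, "Energy-aware, device-to-device assisted federated learning in edge computing," *IEEE Trans. Parallel Distrib. Syst.*, 2023, doi: 10.1109/TPDS.2023.3277423.

[2] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, vol. 37, no. 6, pp. 1205–1221, 2019.

[3] "Optimal batch allocation for wireless federated learning," 2024, arXiv:2404.02395.

[4] "Optimal batch-size control for low-latency federated learning with device heterogeneity," 2025, arXiv:2507.15601.

[5] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," 2026, arXiv:2610.42048.

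[6] B. Bordelon and C. Pehlevan, "Learning curves for SGD on structured features," 2021, arXiv:2106.02713.

[7] X. Qian and D. Klabjan, "The impact of the mini-batch size on the variance of gradients in stochastic gradient descent," 2020, arXiv:2004.13146.

[8] N. Vyas, D. Morwani, R. Zhao, G. Kaplun, S. Kakade, and B. Barak, "Beyond implicit bias: The insignificance of SGD noise in online learning," 2023, arXiv:2306.08590.

[9] I. Amir, Y. Carmon, T. Koren, and R. Livni, "Never go full batch (in stochastic convex optimization)," 2021, arXiv:2107.00469.

[10] A. Sekhari, K. Sridharan, and S. Kale, "SGD: The role of implicit regularization, batch-size and multiple-epochs," 2021, arXiv:2107.05074.

[11] M. P. Friedlander and M. Schmidt, "Hybrid deterministic-stochastic methods for data fitting," *SIAM J. Sci. Comput.*, vol. 34, no. 3, pp. A1380–A1405, 2012.

[12] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, no. 3, pp. 1348–1382, 2020.

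[13] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Rev.*, vol. 41, no. 1, pp. 45–76, 1999.

[14] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, no. 2, pp. 277–289, 1952.

[15] J. F. C. Kingman, "On queues in heavy traffic," *J. Roy. Statist. Soc. B*, vol. 24, no. 2, pp. 383–392, 1962.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004, Section 2.1.

[17] Yu. V. Prokhorov, "Convergence of random processes and limit theorems in probability theory," *Theory Probab. Appl.*, vol. 1, no. 2, pp. 157–214, 1956.
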